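# Exact Noise Removal by TV Minimization on the Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the isoperimetric dimension above which total variation (TV) minimization with a fixed regularization parameter removes Gaussian noise exactly. On every graph of bounded degree and isoperimetric dimension greater than two, the TV minimizer of a weakly noisy constant signal takes a single value at all but a small fraction of the vertices. The same proof shows that the random field Ising model has long-range order on every such graph, as the Imry–Ma argument predicts. The threshold two is sharp, and on infinite vertex-transitive graphs exact removal is possible if and only if the graph is transient. The main tool is a coarse graining of cuts that uses flows in place of lattice geometry. It works in every dimension greater than one, where it also gives $p_c<1$ for Bernoulli percolation.

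## 1. Introduction

### 1.1. Background

Suppose that a signal $u$ on the vertices of a graph $G=(V,E)$ is observed as
$$u_0=u+\eta ,$$
where the values $\eta(x)$ are independent $\mathcal N(0,\sigma^2)$ variables. The graph version of the Rudin–Osher–Fatemi model [21] estimates $u$ by the minimizer $u_{opt}$ of
$$\tfrac12\|u_0-v\|_{\ell^2}^2+t\|v\|_{BV},\qquad \|v\|_{BV}=\sum_{\{x,y\}\in E}|v(x)-v(y)|. \tag{1.1}$$
Niyobuhungiro, Setterqvist, Åström and Baravdish [20] describe the removed component $u_0-u_{opt}$ as the divergence of a flow bounded by $t$, and compute this flow by local updates that can run in parallel. Their description suggests a basic question: on which graphs can a bounded flow carry the noise away? Where it can, $u_{opt}$ has a flat region of macroscopic size, and local updates must communicate across the graph.

Statistical analyses of (1.1) usually let $t/\sigma$ grow with the graph, as in the risk bounds of [15] and the pointwise bounds of [24]. When $t/\sigma$ is fixed, some noise survives at a positive density of places, and one must decide whether these defects destroy the flat region. The level sets of $u_{opt}$ solve minimum cut problems [6], so they are ground states of the random field Ising model. The question is therefore whether that model is ordered.

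Imry and Ma [17] compared the noise in a set $S$, of order $\sigma|S|^{1/2}$, with the cost $t|\partial S|$ of its boundary, and predicted order above dimension two. On $\mathbb Z^d$ with $d\ge3$, this was proved by Imbrie [16] at zero temperature and by Bricmont and Kupiainen [5] at low temperature. Ding and Zhuang [10] found a short proof based on the coarse graining of Fisher, Fröhlich and Spencer [13]. Ding, Yang and Zhuang [9] obtained a macroscopic flat region, which they call a global avalanche, on tori of dimension at least three. On $\mathbb Z^2$ there is no order [2], and boundary influence decays exponentially [1, 8].

These proofs of order use the geometry of the lattice. On general graphs, even the problem without noise is difficult. Benjamini and Schramm [4] asked whether isoperimetric dimension $d>1$ implies $p_c<1$. The best general results known to us cover $d>4$ [11] and $d>2$ [12].

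### 1.2. Summary of main contributions and motivation

We show that the Imry–Ma comparison is sufficient by itself. Suppose that the degrees are bounded and that $|\partial S|\ge\kappa|S|^{1-1/d}$, with $d>2$, for all finite sets containing at most half of the vertices.

- The random field Ising model is ordered at weak disorder and low temperature (Theorem 4.2).
- On a finite graph with a constant signal, $u_{opt}(x)$ equals the median of $u_{opt}$ with probability at least $1-Ce^{-ct^2/\sigma^2}$, uniformly in the vertex and in the size of the graph (Theorem 4.4). This gives a lower bound for the algorithm of [20] (Corollary 4.5).

No symmetry or growth condition is assumed. For vertex-transitive graphs we also prove a converse, which makes transience the exact criterion (Theorem 4.3).

The main step is Theorem 3.9, a substitute for the coarse graining of [13]. It holds for all $d>1$ and answers the question of [4] for graphs of bounded degree (Corollary 3.10).

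The sign flip in Section 4 is due to Ding and Zhuang [10]. Section 3 adapts ideas from well-linked decompositions [7], region growing [19], Haussler's packing argument [14] and the encoding method of Kleitman and Winston [18].

### 1.3. Overview

Section 2 collects notation and standard facts. Section 3 is deterministic and develops the coarse graining. Section 4 applies it to denoising, and Section 5 concludes.

## 2. Notation and definitions

### 2.1. Graph notations

Let $G$ be a connected simple graph with degrees at most $\Delta$. We treat two settings together:

- **(F)** $V$ is finite, $\Omega=V$ and $N=|V|$;
- **(D)** $V$ is infinite and $\Omega\subset V$ is finite.

The data are given on $\Omega$, and $u_{opt}$ minimizes (1.1) among functions vanishing outside $\Omega$. Thus (F) is the problem of [20], and (D) is its Dirichlet version.

For $Z\subset V$, let $\partial Z$ be the set of edges with exactly one endpoint in $Z$, and let $Z^+$ be $Z$ together with its neighbours. Symmetric difference is written $\oplus$, so that $\partial(Z\oplus Z')=\partial Z\oplus\partial Z'$. For a function $f$ we put $f(Z)=\sum_{x\in Z}f(x)$. A flow is an antisymmetric function on ordered pairs of neighbours, and $\operatorname{div}g(x)=\sum_{y\sim x}g(y,x)$.

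**Definition 2.1.** A set $Z\subset\Omega$ is *admissible* if $|Z|\le|V|/2$. The isoperimetric inequality of dimension $d>1$ is
$$|\partial Z|\ge\kappa|Z|^{1-1/d}\quad\text{for all admissible }Z. \tag{2.1}$$

Every subset of $\Omega$ has the same boundary as some admissible set. Decreasing $d$ preserves (2.1), so we assume $d\le3$. The constants $c,C>0$ may change from line to line. They depend only on $\Delta,\kappa,d$ and the exponent $a$ of Section 3.

**Lemma 2.2** (cf. [6]). *Let $s\in\mathbb R$ in (F), or $s\ge0$ in (D). Then $\{u_{opt}>s\}$ is the smallest minimizer over $S\subset\Omega$ of*
$$H_s(S)=t|\partial S|-u_0(S)+s|S| .$$

*Proof.* Optimality in (1.1) gives a flow with $|g|\le t$ such that $u_{opt}=u_0-\operatorname{div}g$ on $\Omega$, and $g(y,x)=t$ whenever $u_{opt}(x)>u_{opt}(y)$. Hence
$$H_s(S)=\sum_{x\in S,\ y\notin S,\ y\sim x}\big(t-g(y,x)\big)-\sum_{x\in S}\big(u_{opt}(x)-s\big).$$
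The first sum is nonnegative and vanishes for $S=\{u_{opt}>s\}$. This set is also the smallest maximizer of the second sum. ∎

### 2.2. Some probability

We use three standard results.

**(P1)** If $F$ is $\Lambda$-Lipschitz and $\mathbb EF(\eta)=0$, then $\mathbb P(F(\eta)\ge r)\le\exp(-r^2/(2\sigma^2\Lambda^2))$ for $r\ge0$.

**(P2)** (Dudley's inequality [22, Theorem 8.1.6].) Let $(\mathcal T,\rho)$ be a finite metric space with covering numbers $\mathsf N(r)$. Suppose that $\mathbb P(|X_i-X_j|\ge r)\le2\exp(-r^2/(2\sigma^2\rho(i,j)^2))$ for all $r\ge0$ and $i\ne j$. Then, for $s\ge0$, with probability at least $1-2e^{-s^2}$,
$$\max_{i,j}|X_i-X_j|\le C\sigma\Big(\int_0^\infty\sqrt{\log\mathsf N(r)}\,dr+s\operatorname{diam}\mathcal T\Big).$$

**(P3)** (See [23].) A transient, locally finite, vertex-transitive graph satisfies $|\partial Z|\ge\kappa|Z|^{2/3}$ for some $\kappa>0$ and all finite $Z$. An infinite recurrent graph of bounded degree has finite sets $\Omega_j$ with $|\partial\Omega_j|/|\Omega_j|\to0$.

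## 3. Introducing coarse graining on the graph

Throughout this section (2.1) holds with $1<d\le3$. We fix $0<a<d-1$ and put $\varepsilon=(d-1-a)/12$.

### 3.1. A graph specific problem formulation

On a graph of exponential growth, a thin path can join a given vertex to any one of very many large sets. The family of all contours around that vertex is then too rich for the argument of [13]. We work with a smaller family.

**Problem 1.** Find a family of sets with small covering numbers such that the boundary of every set containing a given vertex can be shortened by taking the symmetric difference with one of them.

**Definition 3.1.** Let $A$ be nonempty and admissible, with $b=|\partial A|$. For $Z\subset\Omega$ put $p(Z)=|\partial Z\cap\partial A|$ and $w(Z)=|\partial Z\setminus\partial A|$. We call $A$ *prime* if
$$4w(Z)\ge\varepsilon\min\{p(Z),\,b-p(Z)\}^{1-\varepsilon}\quad\text{for all }Z\subset\Omega .$$

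For a prime $A$ and $Z\subset\Omega$, this gives
$$p(Z)\le0.9\,b\ \Longrightarrow\ |\partial Z|\le Cw(Z)^{1+2\varepsilon}, \tag{3.1}$$
$$\partial Z\subset\partial A\ \Longrightarrow\ Z\in\{\emptyset,\ V,\ A,\ V\setminus A\}. \tag{3.2}$$
In particular, primes are connected.

**Definition 3.2.** The family $\mathcal W_n(o)$ consists of the sets $U=\bigoplus_iA_i$, where the $A_i$ are primes indexed by a finite rooted tree and:

1. the root prime contains $o$, and $\sum_i|\partial A_i|=n$;
2. every other prime shares a boundary edge with its parent;
3. if $r$ is the height of the tree and $n_j$ is the sum of $|\partial A_i|$ over generations $0,\dots,j$, then $n_{j+1}\ge1.1\,n_j$ for $j<r$.

**Lemma 3.3.** *Let $S\subset\Omega$. In (D), suppose that $o\in S$. Then there are $n\ge1$ and $U\in\mathcal W_n(o)$ with*
$$|\partial(S\oplus U)|\le|\partial S|-0.3\,n. \tag{3.3}$$
*In (F), if $S$ contains exactly one of $o,o'$, the same holds with $U\in\mathcal W_n(o)\cup\mathcal W_n(o')$.*

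*Proof.* Put $\Psi(b)=2b-b^{1-\varepsilon}$, so that $b\le\Psi(b)\le2b$ for integers $b\ge0$. Among all representations $\partial S=\bigoplus_i\partial A_i$ by nonempty admissible sets, choose one minimizing $\sum_i\Psi(|\partial A_i|)$.

Let $A$ be one of these sets and let $Z\subset\Omega$. We may replace $\partial A$ by $\partial Z$ and $\partial(A\oplus Z)$, so $\Psi(p+w)+\Psi(b-p+w)\ge\Psi(b)$. Therefore
$$4w\ge p^{1-\varepsilon}+(b-p)^{1-\varepsilon}-b^{1-\varepsilon}\ge\varepsilon\min\{p,b-p\}^{1-\varepsilon},$$
where the last step uses the mean value theorem. Thus every $A_i$ is prime.

The set $\bigoplus_iA_i$ equals $S$, or possibly its complement in (F). Hence some $A_i$ contains $o$, or one of $o,o'$ in (F). Take it as the root. Call two primes adjacent if their boundaries meet, and let $n_j$ be the total boundary size of the primes within distance $j$ of the root. Let $r$ be the first index with $n_{r+1}\le1.1\,n_r$, and put $n=n_r$. Let $U$ be the symmetric difference of the primes within distance $r$. A breadth-first tree shows that $U$ belongs to the required family.

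These primes could be replaced by one set with boundary $\partial U$, so minimality gives $n\le2|\partial U|$. An edge of $\partial U\setminus\partial S$ lies in the boundary of a selected prime and of an unselected one. The latter is at distance $r+1$, so there are at most $n/10$ such edges. Finally,
$$|\partial S|-|\partial(S\oplus U)|=|\partial U|-2|\partial U\setminus\partial S|\ge n/2-n/5 .\qquad∎$$

### 3.2. Description of neighbourhoods by flows

Balls in $G$ may grow too fast to be useful. We replace them by neighbourhoods defined through the $BV$ seminorm. Fix $K\ge\Delta$.

**Definition 3.4.** A *plume from $x$* is a random finite simple path $\gamma$ starting at $x$ for which some $\phi:V\to[0,1]$ satisfies
$$\mathbb P(y\in\gamma)\le\phi(y)\ \text{ for all }y,\qquad\|\phi\|_{BV}\le K,\qquad|\operatorname{supp}\phi|\le e^K .$$
For finite $D\subset V$, let $\operatorname{cl}(D)$ be the set of vertices having a plume that meets $D$ with probability at least $1/4$.

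The set $\operatorname{cl}(D)$ increases with $D$, and paths of length zero show that it contains $D$.

**Lemma 3.5.** *We have $|\operatorname{cl}(D)|\le128e^{17K}|D|$. Moreover, for every $x$ there is a set $Q(x)$ with $|Q(x)|\le8e^{10K}$ such that every plume from $x$ ends in $Q(x)$ with probability at least $3/4$.*

*Proof.* Consider plumes $\gamma_1,\dots,\gamma_s$ with functions $\phi_1,\dots,\phi_s$, and put $\omega=\sum_i\phi_i$. Then $\omega(V)\le se^K$. Choose $i$ uniformly and sample $\gamma_i$. The resulting path visits $y$ with probability at most $\omega(y)/s$. Since $\min\{\alpha,\alpha'\}\,|\log(\alpha/\alpha')|\le|\alpha-\alpha'|$ for positive numbers, summing over edges gives
$$\mathbb E\Big[\max_{\gamma_i}\log\omega-\min_{\gamma_i}\log\omega\Big]\le\frac{\|\omega\|_{BV}}s\le K. \tag{3.4}$$

For the first claim, take distinct $x_1,\dots,x_s\in\operatorname{cl}(D)$ and their plumes. The mean of $\omega(x_i)$ is at most $e^K$. By Markov's inequality, with probability at least $1/4-1/16-1/16$, the path meets $D$, has $\omega(x_i)\le16e^K$, and has oscillation at most $16K$ in (3.4). It then visits a vertex of $D$ at which $\omega\le16e^{17K}$. Hence $1/8\le16e^{17K}|D|/s$.

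For the second claim, start with $Q_0=\emptyset$. As long as some plume $\gamma_i$ from $x$ ends outside $Q_{i-1}$ with probability greater than $1/4$, put $Q_i=Q_{i-1}\cup\operatorname{supp}\phi_i$. Suppose that $s$ steps are possible. Now $\omega(x)=s$. By (3.4), with probability at least $1/8$ the endpoint lies in $Q_i\setminus Q_{i-1}$ and has $\omega\ge se^{-8K}$. At most $e^{9K}$ vertices satisfy this inequality, and each lies in $Q_i\setminus Q_{i-1}$ for only one $i$. Thus $1/8\le e^{9K}/s$, and the final set $Q_s$ serves as $Q(x)$. ∎

**Lemma 3.6.** *Let $k\ge1$ be a power of two and $K=C_1k^{2\varepsilon}$, with $C_1$ a sufficiently large constant. Let $A$ be prime and $b=|\partial A|$.*

*(i) If $b\le2\Delta k$, then $A\subset\operatorname{cl}(Q(x))$ for every $x\in A$.*

*(ii) If $b>2\Delta k$, then every $x\in\Omega$ has a plume that does not cross $\partial A$ and ends at any given vertex of $\Omega$ with probability at most $1/k$.*

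*Proof.* Let $R$ be whichever of $A$ and $\Omega^+\setminus A$ contains $x$. We give each $y\in R$ a capacity $\chi(y)$. In case (i) it is the number of edges of $\partial A$ at $y$, divided by $0.9\,b$. In case (ii) it is $1/k$ on $\Omega$ and $2$ outside $\Omega$.

In both cases, a set $Z\subset R$ with $\chi(Z)\le1$ lies in $\Omega$ and has $p(Z)\le0.9\,b$, so (3.1) applies to it. In particular, the component of $x$ in $R$ has capacity greater than one, since otherwise its boundary would be empty. There is consequently a flow $\theta$ inside $R$ with
$$\operatorname{div}\theta=\nu-1_{\{x\}},\qquad0\le\nu\le\chi .$$
Among these flows, minimize successively the quantities $\sum_e(|\theta(e)|-\lambda)_+$ for $\lambda=\frac12,\frac14,\dots,\frac1k$, and finally for $\lambda=0$. The result has no directed cycle. It is therefore the mean flow of a random simple path $\gamma$ from $x$ that follows the direction of $\theta$ and whose endpoint has law $\nu$.

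Call $y$ *full* if $\nu(y)=\chi(y)$. Every vertex with an outgoing flow is full, since otherwise we could stop some of the flow there. For positive $\lambda$ in the list, let $Z_\lambda$ be the set of vertices of $R$ from which no non-full vertex can be reached by steps $y\to z$ with $\theta(y,z)<\lambda$. Its vertices are full, so $\chi(Z_\lambda)\le1$. Each edge from $Z_\lambda$ to $R\setminus Z_\lambda$ carries at least $\lambda$ outwards, so $w(Z_\lambda)\le1/\lambda$. By (3.1),
$$|\partial Z_\lambda|\le C\lambda^{-1-2\varepsilon}. \tag{3.5}$$

We claim that $\theta(y,z)>\lambda$ implies $y\in Z_\lambda$. If not, take a small part of the flow that leaves $y$ through $z$ and remove it from the rest of its path. Send it instead to a non-full vertex, along a route as in the definition of $Z_\lambda$. This decreases the quantity with threshold $\lambda$ and increases none with a larger threshold, a contradiction.

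Let $Y=A$ in case (i). In case (ii), let $Y$ be the set of full vertices, so that $|Y|\le k$. In both cases $|\partial Y|\le2\Delta k$. The probability that $\gamma$ visits $y$ is $\nu(y)+\sum_z\theta(y,z)_+$. It is therefore bounded by the value at $y$ of
$$\phi=\min\Big\{1,\ \nu+\frac\Delta k1_Y+2\Delta\sum_{\lambda>0}\lambda1_{Z_\lambda}\Big\}.$$
By (3.5), $\|\phi\|_{BV}\le Ck^{2\varepsilon}$. The support of $\phi$ lies in $Y^+\cup\{x\}$, which has at most $Ck^{d/(d-1)}$ vertices by (2.1). Thus $\gamma$ is a plume, and (ii) follows.

In case (i) we obtain $\chi(A\cap Q(x))\ge\nu(Q(x))\ge3/4$, whereas $\chi(A)=10/9$. The plume constructed from any $x'\in A$ therefore ends outside $Q(x)$ with probability at most $10/9-3/4<3/4$. Hence $x'\in\operatorname{cl}(Q(x))$. ∎

### 3.3. A packing estimate

On a lattice, a set is approximated by cubes containing $\ell^d$ vertices each. In the next lemma the family of sets supplies its own blocks of nearly this size.

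**Lemma 3.7.** *Let $\ell\ge1$, and fix finite sets $\tilde A$ and $D$. Let $\mathcal X$ be a nonempty family of admissible sets $A$ satisfying*
$$|\partial A|\le b,\qquad A\oplus\tilde A\subset D,\qquad|A\oplus\tilde A|\le2\ell b .$$
*If $|A\oplus A'|>\ell b$ for all distinct $A,A'\in\mathcal X$, then*
$$\log|\mathcal X|\le Cb\,\ell^{1-d}\log^d(2\ell)\,\log(2+|D|/b).$$

*Proof.* Let $A,A'$ be independent uniform members of a subfamily $\mathcal Y$ with at least two elements. Put
$$\omega(y)=\min\{\mathbb P(y\in A),\mathbb P(y\notin A)\},\qquad\rho(y,z)=\mathbb P\big(1_A(y)\ne1_A(z)\big),$$
$$\mathcal V(\mathcal Y)=\sum_y\operatorname{Var}1_A(y)=\tfrac12\mathbb E|A\oplus A'|\ge\ell b/4 .$$
The function $\omega$ is 1-Lipschitz for the pseudometric $\rho$, and the sum of $\rho$ over the edges is at most $b$. Let $\tau=b/(8|D|)$ and $T=\{\omega\ge\tau\}$. Since $\omega$ vanishes outside $D$, we have $\omega(T)\ge\ell b/8$.

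For $z\in T$ let $B_z=\{y:\rho(y,z)\le\omega(z)/4\}$, which is a subset of $\Omega$. Put $m=\max_{z\in T}|B_z|$. We claim that
$$m\ge m_0:=c\,\big(\ell/\log(2\ell)\big)^d. \tag{3.6}$$
If $m>|V|/2$, this follows from $\ell b<2\max_{A\in\mathcal Y}|A|\le2\kappa^{-1}|V|^{1/d}b$.

Otherwise define a vector $\psi(y)$, indexed by $T$, by
$$\psi_z(y)=\big(\omega(z)/10-\rho(y,z)\big)_+ .$$
At most $m$ of its coordinates are nonzero. Indeed, if $z$ has the largest $\omega$ among their indices, all these indices lie in $B_z$. Put $r=\log_2(4m)$ and
$$F_z(y)=\psi_z(y)^r\big/\|\psi(y)\|_r^{r-1},$$
with $F(y)=0$ when $\psi(y)=0$. This is the Mazur map, which by differentiation and Hölder's inequality is $2r$-Lipschitz from $\ell^r$ to $\ell^1$. Also $\|\psi(y)-\psi(y')\|_r\le(2m)^{1/r}\rho(y,y')\le2\rho(y,y')$. Hence
$$\sum_z\|F_z\|_{BV}\le4rb,\qquad\sum_z\|F_z\|_1=\sum_y\|\psi(y)\|_r\ge\frac{\omega(T)}{10}\ge\frac{\ell b}{80}.$$
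Each $F_z$ is supported in $B_z$. Applying (2.1) to its level sets gives $\|F_z\|_1\le\kappa^{-1}m^{1/d}\|F_z\|_{BV}$. Thus $\ell\le Cm^{1/d}\log(4m)$, which proves (3.6).

Choose $z\in T$ with $|B_z|\ge m_0$, and split $\mathcal Y$ according to whether $z\in A$. For $y\in B_z$, the conditional probabilities of $y\in A$ in the two parts are at least $3/4$ and at most $1/4$. By the law of total variance, the split lowers $\mathcal V$ on average by at least $m_0\omega(z)/8$. It lowers $\log|\mathcal Y|$ on average by the binary entropy of $\omega(z)$, which is at most $\omega(z)\log(e/\tau)$. Induction on $|\mathcal Y|$, starting from singletons, now gives
$$\log|\mathcal Y|\le8m_0^{-1}\log(e/\tau)\,\mathcal V(\mathcal Y).$$
It remains to note that $\mathcal V(\mathcal X)\le\mathbb E|A\oplus\tilde A|\le2\ell b$. ∎

### 3.4. Algorithm

Let $\ell\ge1$ be a power of two. We define $\operatorname{cl}$ and $Q$ using $k=\ell^3$ in Lemma 3.6, and put $M_\ell=\lceil\exp(C_2\ell^{6\varepsilon})\rceil$ for a sufficiently large constant $C_2$.

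An *$\ell$-sketch* of a prime $A$ with $|\partial A|=b$ is a pair $(\tilde A,D)$ such that
$$|A\oplus\tilde A|\le\ell b,\qquad|D|\le bM_\ell ,$$
and $D$ contains $A\oplus\tilde A$ and all endpoints of edges in $\partial A$. Given an approximation $\tilde A$, the following procedure finds $D$ while recording little information about $A$. Vertices are appended to the list in a fixed order.

> **Algorithm 1: locating the boundary of a prime**
>
> 1. Let $P$ be the set of endpoints of edges in $\partial\tilde A$. Start a list with the vertices of $\operatorname{cl}(P)^+$.
> 2. Read the list from left to right. If the current vertex $y$ lies in $(A\oplus\tilde A)\setminus\operatorname{cl}(P)$, *select* it, replace $P$ by $P\cup Q(y)$, and append the new vertices of $\operatorname{cl}(P)^+$.
> 3. At the end of the list, return $D=\operatorname{cl}(P)^+$.

### 3.5. Counting results

**Proposition 3.8.** *For all $x$, $b$ and every power of two $\ell\ge1$, some family of at most $\exp(Cb\ell^{-a})$ pairs contains an $\ell$-sketch of every prime $A\ni x$ with $|\partial A|=b$.*

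*Proof.* For sufficiently large $\ell$, the single pair $(\emptyset,\operatorname{cl}(Q(x))^+)$ suffices, by (2.1) and Lemma 3.6(i). We show that passing from $2\ell$ to $\ell$ multiplies the number of pairs by at most $\exp(Cb\ell^{-a})$. Summing a geometric series then proves the proposition.

Among the primes under consideration with a given $2\ell$-sketch, choose a maximal family with pairwise distances greater than $\ell b$. By Lemma 3.7, the logarithm of its size is at most
$$Cb\,\ell^{1-d+6\varepsilon}\log^d(2\ell)\le Cb\ell^{-a}.$$
Every such prime $A$ is within distance $\ell b$ of a member $\tilde A$ of this family. If $b\le2\Delta k$, take $D=\operatorname{cl}(Q(x))^+$, which contains both $A^+$ and $\tilde A$.

If $b>2\Delta k$, run Algorithm 1 and put $X=A\oplus\tilde A$. Consider a selected vertex $y$ and its plume from Lemma 3.6(ii). With probability greater than $3/4$ the plume avoids the current $P$. In that event it crosses neither $\partial A$ nor $\partial\tilde A$, so it stays in $X$. With probability at least $3/4$ it ends in $Q(y)$. It therefore ends in $(X\cap Q(y))\setminus P$ with probability at least $1/2$, and this set has at least $k/2$ vertices. The number of selections is consequently at most
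$$q=2\ell b/k=2b/\ell^2 .$$

After its selection, $y$ belongs to $\operatorname{cl}(P)$. At termination, therefore, every vertex of $X$ adjacent to $\operatorname{cl}(P)$ lies in $\operatorname{cl}(P)$.

Moreover, each connected component $Z$ of $X$ contains an endpoint of $\partial\tilde A$. Otherwise $\partial Z\subset\partial A$. Since $x\in A\cap\tilde A$, relation (3.2) would give $Z=V\setminus A$. Then $\tilde A$ would contain $(V\setminus A)\cup\{x\}$, contrary to admissibility.

It follows that $X\subset\operatorname{cl}(P)$. Every edge of $\partial A$ lies in $\partial\tilde A$ or has an endpoint in $X$, so $D$ has the required inclusions. Lemma 3.5 gives $|D|\le bM_\ell$.

Finally, $\tilde A$ and the positions of the selected entries determine $D$. The list has length at most $bM_\ell$, and $q\ge1$. The number of outcomes is thus at most
$$(ebM_\ell/q)^q\le\exp(Cb\ell^{-2+6\varepsilon})\le\exp(Cb\ell^{-a}).\qquad∎$$

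Together with Lemma 3.3, the next theorem solves Problem 1.

**Theorem 3.9.** *For all $o$ and $n$ we have $|\mathcal W_n(o)|\le e^{Cn}$. For every power of two $\ell\ge1$, the family $\mathcal W_n(o)$ can be covered by at most $\exp(Cn\ell^{-a})$ balls of radius $\ell n$ in the distance $|U\oplus U'|$.*

*Proof.* Represent $U$ as in Definition 3.2 and write $b_i=|\partial A_i|$. Call $A_i$ *large* if $|A_i|>\ell b_i$. By (2.1), there are at most $q_0=Cn\ell^{1-d}$ large primes. If $q_0<1$, the ball centred at $\emptyset$ suffices.

Otherwise retain the root, the large primes and their ancestors. By condition 3, generation $r-j$ contains at most $\min\{q_0,\,1.1^{-j}n\}$ retained primes. Their total number is therefore at most
$$q=\min\{n,\ Cq_0\log(2\ell)\}.$$

We record the retained ordered tree and its numbers $b_i$, for which there are at most $4^q(en/q)^q$ choices. Proceeding from the root, we also record for each retained prime a vertex $x_i\in A_i$ and a sketch $(\tilde A_i,D_i)$ from Proposition 3.8. The sketches contribute at most $\exp(Cn\ell^{-a})$ choices in total.

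At the root we use the vertex $o$. For a child of $A_i$ we use an endpoint of a shared boundary edge, which lies in $D_i$. If $A_i$ has $j_i$ retained children, ordered according to these vertices, it suffices to record a multiset of size $j_i$ in $D_i$. The number of choices is at most
$$\prod_i\binom{b_iM_\ell+j_i}{j_i}\le\binom{nM_\ell+\sum_ij_i}{\sum_ij_i}\le\Big(\frac{2enM_\ell}q\Big)^q .$$

The logarithm of the number of records is thus at most $Cq\ell^{6\varepsilon}+Cn\ell^{-a}\le Cn\ell^{-a}$. The symmetric difference of the recorded $\tilde A_i$ is within $\ell n$ of $U$, since each prime, retained or not, contributes an error of at most $\ell b_i$.

For the first assertion, retain all primes, with $\ell=1$ and $q=n$. Recording also the subsets $A_i\oplus\tilde A_i$ of $D_i$ determines $U$ and costs a factor of at most $2^{nM_1}$. ∎

**Corollary 3.10.** *If an infinite connected graph of bounded degree satisfies (2.1) for all finite sets and some $d>1$, then Bernoulli bond percolation on it has $p_c<1$.*

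*Proof.* Let each edge be closed with probability $\xi$. If the cluster $S$ of $o$ lies in a finite set $\Omega$, then (3.3) gives $U\in\mathcal W_n(o)$ with at least $0.3\,n$ closed edges among its at most $n$ boundary edges. This has probability at most $\sum_{n\ge1}(2e^C\xi^{0.3})^n$, which is less than $1/2$ for small $\xi$, uniformly in $\Omega$. Now let $\Omega$ increase to $V$. ∎

## 4. Denoising results

We now assume (2.1) with $2<d\le3$, except in Theorem 4.3. Take $a=d/2$, so that $1<a<d-1$.

### 4.1. Long-range order

Let $\Phi$ be any deterministic real function of the sets $S\subset\Omega$. For $0<\beta<\infty$ define
$$H(S;\eta)=t|\partial S|-\tfrac12\big(\eta(S)-\eta(\Omega\setminus S)\big)+\Phi(S),\qquad F_\beta(\eta)=-\frac1\beta\log\sum_{S\subset\Omega}e^{-\beta H(S;\eta)},$$
and put $F_\infty(\eta)=\min_SH(S;\eta)$. Following [10], let $\eta^U$ be $\eta$ with its sign reversed on $U$. Then
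$$H(S;\eta)-H(S\oplus U;\eta^U)=t\big(|\partial S|-|\partial(S\oplus U)|\big)+\Phi(S)-\Phi(S\oplus U). \tag{4.1}$$

**Proposition 4.1.** *Fix $\Phi$ and $\beta\in(0,\infty]$. Let $\mathcal B_o$ be the event that $F_\beta(\eta)-F_\beta(\eta^U)\ge tn/10$ for some $n\ge1$ and $U\in\mathcal W_n(o)$. Then $\mathbb P(\mathcal B_o)\le Ce^{-ct^2/\sigma^2}$.*

*Proof.* Condition on $\eta$ outside $W=U\oplus U'$. The difference $F_\beta(\eta^U)-F_\beta(\eta^{U'})$ is an odd, $|W|^{1/2}$-Lipschitz function of the remaining variables. By (P1), we may apply (P2) on $\mathcal W_n(o)\cup\{\emptyset\}$ with the metric $|U\oplus U'|^{1/2}$.

By (2.1), the diameter is at most $Cn^{d/(2d-2)}\le Cn$. By Theorem 3.9, the entropy integral is at most
$$Cn+C\sum_{\ell=1,2,4,\dots}\sqrt{\ell n}\,\sqrt{n\ell^{-a}}\le Cn ,$$
because $a>1$. If $t/\sigma$ exceeds a sufficiently large constant, it follows that
$$\mathbb P(\mathcal B_o)\le\sum_{n\ge1}2\exp\Big(-c\,\frac{t^2}{\sigma^2}\,n^{(d-2)/(d-1)}\Big)\le Ce^{-ct^2/\sigma^2}.$$
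Enlarging $C$ covers the remaining values of $t/\sigma$. ∎

In setting (D) with $\Phi=0$, the measure $\mu_\beta(S)\propto e^{-\beta H(S;\eta)}$ is the random field Ising model with coupling $t/2$, field $\eta/2$ and minus boundary condition. Here $S$ is the set of plus spins.

**Theorem 4.2.** *In setting (D), let $u_0=\eta$. For every $o\in\Omega$,*
$$\mathbb P\big(u_{opt}(o)\ne0\big)\le Ce^{-ct^2/\sigma^2},\qquad\mathbb E\,\mu_\beta(o\in S)\le Ce^{-ct^2/\sigma^2}+Ce^{-c\beta t}.$$
*In particular, the random field Ising model has long-range order at weak disorder and low temperature on every infinite connected graph of bounded degree and isoperimetric dimension greater than two.*

*Proof.* The set $S=\{u_{opt}>0\}$ minimizes $H$, by Lemma 2.2. If it contains $o$, then (3.3) and (4.1) imply $\mathcal B_o$ with $\beta=\infty$. The first bound follows by symmetry.

For finite $\beta$ and fixed $U\in\mathcal W_n(o)$, identity (4.1) gives
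$$\mu_\beta\big(S\text{ satisfies (3.3)}\big)\le\exp\Big(\beta\big(F_\beta(\eta)-F_\beta(\eta^U)-0.3\,tn\big)\Big).$$
Outside $\mathcal B_o$, Lemma 3.3 and Theorem 3.9 therefore give $\mu_\beta(o\in S)\le\sum_{n\ge1}e^{Cn-\beta tn/5}$. This proves the second bound when $\beta t$ is large, and enlarging $C$ covers the other values. ∎

The order of the exponent $t^2/\sigma^2$ is optimal, since $|\eta(o)|>\Delta t$ forces $u_{opt}(o)\ne0$.

### 4.2. Comparison with recurrent graphs

**Theorem 4.3.** *Let $G$ be infinite, connected, locally finite and vertex-transitive. For $u_0=\eta$, put*
$$\pi=\inf_{\Omega\ni o,\ \Omega\text{ finite}}\mathbb P\big(u_{opt}(o)=0\big).$$
*If $G$ is transient, then $\pi\ge1-Ce^{-ct^2/\sigma^2}$. If $G$ is recurrent, then $\pi=0$ for all $t,\sigma>0$.*

*Proof.* The transient case follows from (P3) and Theorem 4.2. For the recurrent case we use an energy argument in the spirit of [2, 3]. By transitivity, $\pi$ does not depend on $o$.

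The map $\eta\mapsto u_{opt}$ is a proximal map and hence Lipschitz. On a connected component $Z$ of a set $\{u_{opt}=s\}$ with $s\ne0$, the optimality conditions give $s=(\eta(Z)+jt)/|Z|$ for an integer $j$. Only finitely many such patterns are possible. Thus, almost everywhere, the Jacobian averages over these components and has zero rows and columns on $\{u_{opt}=0\}$. Its expectation $J$ is symmetric and has nonnegative entries, with row sums $\mathbb P(u_{opt}(x)\ne0)\le1-\pi$. Hence $I-J\succeq\pi I$.

Let $\Gamma$ be the inverse of the Dirichlet Laplacian on $\Omega$, and write $\eta-u_{opt}=\operatorname{div}g$ on $\Omega$ with $|g|\le t$. Gaussian integration by parts, summation by parts and the Cauchy–Schwarz inequality give
$$\sigma^2\pi\operatorname{tr}\Gamma\le\mathbb E\langle\operatorname{div}g,\Gamma\eta\rangle\le t\sqrt{\Delta|\Omega|}\,\big(\mathbb E\langle\eta,\Gamma\eta\rangle\big)^{1/2}=t\sigma\sqrt{\Delta|\Omega|\operatorname{tr}\Gamma}.$$
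Therefore $\pi^2\le\Delta t^2|\Omega|/(\sigma^2\operatorname{tr}\Gamma)$.

The entry $\Gamma(x,x)$ is the effective resistance from $x$ to $V\setminus\Omega$. In the sets $\Omega_j$ of (P3), the proportion of vertices within any fixed distance of the complement tends to zero. Recurrence and transitivity then give $\operatorname{tr}\Gamma/|\Omega_j|\to\infty$, so $\pi=0$. ∎

Since $\mathbb Z^2$ is recurrent and satisfies (2.1) with $d=2$, the threshold in Theorem 4.2 is sharp.

### 4.3. Finite graphs and iterative minimization

In setting (F) the value of the flat region is itself random. Let $u^*$ be the median of $u_{opt}$, taking the midpoint of the two middle values when $N$ is even.

**Theorem 4.4.** *In setting (F), let $u_0=\bar u+\eta$ for a constant $\bar u$. For every $x\in V$,*
$$\mathbb P\Big(u_{opt}(x)=u^*\ \text{ and }\ |u^*-\bar u|\le t/\sqrt N\Big)\ge1-Ce^{-ct^2/\sigma^2}.$$

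*Proof.* We may assume $\bar u=0$. Write $\delta$ for any bound of the form $Ce^{-ct^2/\sigma^2}$. Put
$$h=\min\{1,\kappa/320\}\,t/\sqrt N,\qquad\Phi(S)=-h|S|+32h\big(|S|-3N/4\big)_+ .$$
Let $S$ be the minimizer of $H$, which is almost surely unique.

For $U\in\mathcal W_n(o)$, inequality (2.1) gives $|U|\le\kappa^{-1}\sqrt N\,n$, so $|\Phi(S)-\Phi(S\oplus U)|\le tn/10$. By Lemma 3.3, (4.1) and Proposition 4.1, the set $S$ separates any two given vertices with probability at most $\delta$. Averaging over pairs gives $\mathbb P(N/8<|S|<7N/8)\le\delta$.

If $|S|\ge7N/8$, then (4.1) with $U=V$ gives $F_\infty(\eta)-F_\infty(-\eta)\ge3hN$. By (P1), this also has probability at most $\delta$. Averaging over the second vertex of a pair containing $x$, we conclude that
$$\mathbb P\big(|S|\le N/8\ \text{ and }\ x\notin S\big)\ge1-\delta .$$

Work on this event. Then $S$ minimizes $H_{-h}$ among sets of size at most $3N/4$. Let $s=\max\{u^*,-h\}$ and $L=\{u_{opt}>s\}$, so that $|L|\le N/2$. Submodularity of $|\partial\,\cdot|$ and $s\ge-h$ give
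$$H_s(L\cap S)+H_{-h}(L\cup S)\le H_s(L)+H_{-h}(S).$$
Since $|L\cup S|\le3N/4$, the set $L\cap S$ minimizes $H_s$. Lemma 2.2 gives $L\subset S$, and hence $u_{opt}(x)\le s$.

If $u^*<-h$, then $L$ minimizes $H_{-h}$ and has at most $N/8$ vertices. Applying (4.1) with $U=V$, now for the function $\Phi(Z)=-h|Z|$, gives $F_\infty(\eta)-F_\infty(-\eta)\ge3hN/4$. This has probability at most $\delta$, by (P1).

Thus $u^*\ge-h$ and $u_{opt}(x)\le u^*$ with probability at least $1-\delta$. Replacing $\eta$ by $-\eta$ completes the proof. ∎

The parallel algorithm of [20] treats $m$ colour classes of disjoint edges in turn. It updates the flow on an edge using only that flow and the difference of the current values at its endpoints. Let $u_n$ be its output after $n$ sweeps from a fixed initial flow.

**Corollary 4.5.** *In the setting of Theorem 4.4, let $B$ be the ball of radius $mn$ about $x$. If $100\,t^2|B|\le\sigma^2N$, then*
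$$\mathbb P\Big(|u_n(x)-u_{opt}(x)|\ge\frac{\sigma}{10\sqrt{|B|}}\Big)\ge\frac45-Ce^{-ct^2/\sigma^2}.$$

*Proof.* The value $u_n(x)$ depends only on the data in $B$, and adding a constant to those data adds the same constant to $u_n(x)$. The mean of $\eta$ on $B$ is independent of the deviations from that mean, so $u_n(x)$ has density at most $\sqrt{|B|}/(\sigma\sqrt{2\pi})$. With $r=\sigma/(10\sqrt{|B|})$, this gives $\mathbb P(|u_n(x)-\bar u|\le2r)\le1/5$. Since $t/\sqrt N\le r$, Theorem 4.4 finishes the proof. ∎

## 5. Conclusion

On graphs of bounded degree, an isoperimetric inequality of any dimension greater than two lets TV minimization remove weak Gaussian noise exactly at most vertices, with a parameter independent of the size of the graph. On vertex-transitive graphs this property is equivalent to transience. The resulting flat region rules out a geometric convergence rate for local iterations that is uniform over graphs of a given polynomial growth.

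The denoising results concern constant signals, because the proof uses the symmetry of the noise about a common level. Signals with jumps remain to be treated, as do non-transitive graphs whose isoperimetric profile exceeds $|S|^{1/2}$ only by logarithmic factors.

## References

[1] M. Aizenman, M. Harel and R. Peled, Exponential decay of correlations in the 2D random field Ising model, *J. Stat. Phys.* 180 (2020).

[2] M. Aizenman and J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, *Comm. Math. Phys.* 130 (1990).

[3] M. Ajtai, J. Komlós and G. Tusnády, On optimal matchings, *Combinatorica* 4 (1984).

[4] I. Benjamini and O. Schramm, Percolation beyond $\mathbb Z^d$, many questions and a few answers, *Electron. Commun. Probab.* 1 (1996).

[5] J. Bricmont and A. Kupiainen, Phase transition in the 3d random field Ising model, *Comm. Math. Phys.* 116 (1988).

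[6] A. Chambolle, Total variation minimization and a class of binary MRF models, *Proc. EMMCVPR* (2005).

[7] C. Chekuri, S. Khanna and F. B. Shepherd, Multicommodity flow, well-linked terminals, and routing problems, *Proc. STOC* (2005).

[8] J. Ding and J. Xia, Exponential decay of correlations in the two-dimensional random field Ising model, *Invent. Math.* 224 (2021).

[9] J. Ding, P. Yang and Z. Zhuang, Dynamical random field Ising model at zero temperature, arXiv:2410.20457.

[10] J. Ding and Z. Zhuang, Long range order for random field Ising and Potts models, *Comm. Pure Appl. Math.* 77 (2024).

[11] H. Duminil-Copin, S. Goswami, A. Raoufi, F. Severo and A. Yadin, Existence of phase transition for percolation using the Gaussian free field, *Duke Math. J.* 169 (2020).

[12] P. Easo, F. Severo and V. Tassion, Counting minimal cutsets and $p_c<1$, arXiv preprint (2024).

[13] D. S. Fisher, J. Fröhlich and T. Spencer, The Ising model in a random magnetic field, *J. Stat. Phys.* 34 (1984).

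[14] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995).

[15] J.-C. Hütter and P. Rigollet, Optimal rates for total variation denoising, *Proc. COLT* (2016).

[16] J. Z. Imbrie, The ground state of the three-dimensional random-field Ising model, *Comm. Math. Phys.* 98 (1985).

[17] Y. Imry and S.-K. Ma, Random-field instability of the ordered state of continuous symmetry, *Phys. Rev. Lett.* 35 (1975).

[18] D. J. Kleitman and K. J. Winston, On the number of graphs without 4-cycles, *Discrete Math.* 41 (1982).

[19] T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *J. ACM* 46 (1999).

[20] J. Niyobuhungiro, E. Setterqvist, F. Åström and G. Baravdish, Iterative TV minimization on the graph, arXiv:1911.11551.

[21] L. I. Rudin, S. Osher and E. Fatemi, Nonlinear total variation based noise removal algorithms, *Physica D* 60 (1992).

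[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[23] W. Woess, *Random Walks on Infinite Graphs and Groups*, Cambridge University Press, 2000.

[24] T. Zhang, Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising, arXiv:2611.40270.
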